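\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Primal contraction of Newton-type methods\\ for nonconvex constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Newton-type methods replace a nonconvex constrained problem, at each iterate, by a quadratic program with linearized constraints. Cunis and Kolmanovsky recently proved local stability and R-linear convergence of the primal iterates by means of a vector Lyapunov function. We obtain their theorem in a few lines, under the same assumptions and with a sharp Q-linear rate, by projecting the optimality conditions of the quadratic program.
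\end{abstract}

\section{Introduction}
A local convergence proof for an optimization algorithm usually rests on a quantity that shrinks at every step. Under nonlinear constraints the cost is not such a quantity, since a step towards the feasible set may increase it.

For sequential quadratic programming, a common choice is the distance to the primal-dual solution. Works \cite{Bonnans1994,Dontchev2021,CK2024,Nurkanovic2026} take this route and rely on stability theory for the necessary conditions. The primal iterates alone were studied in \cite{BTW1982,StoerTapia1987,BoggsTolle1995}, where a projection onto the null space of the constraint Jacobian removes the multipliers. That theory concerns twice differentiable problems and gives linear convergence if the projected Hessian error is small enough. Similarly, \cite{BaiMei2018} split the primal error into a normal and a tangent part, for problems with Lipschitz second derivatives and a multiple of the identity in place of the Hessian. Most recently, Cunis and Kolmanovsky \cite[Theorem~2]{CK2026} proved stability and R-linear convergence without second derivatives, provided that the error $\gamma$ of the quadratic model is less than its modulus of convexity $\mu$. Their proof passes through strong convexity of the cost on level sets of the constraints, quadratic bounds for two value functions, a Polyak--{\L}ojasiewicz inequality, two dissipation inequalities, a strict Lyapunov function, and a subregularity estimate.

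This work gives a short proof of that theorem. Our starting point is a one-step bound within the proof of \cite[Theorem~2]{CK2026}, which is derived there from subregularity and serves only to keep the iterates in a neighbourhood. Its factor, however, tends to $\gamma/\mu<1$ as the neighbourhood shrinks. The Euclidean distance to the solution is thus a Lyapunov function in its own right.

We prove this contraction directly, borrowing the projection of \cite{BTW1982} and the splitting found in \cite{BaiMei2018}. Feasibility makes the normal part of the new error negligible, and projected stationarity bounds its tangent part. The argument needs no value function, regularity theorem, second derivative, multiplier estimate, or formula for the step. It also improves the conclusion to Q-linear convergence with any factor above $\gamma/\mu$. The dissipation inequalities of \cite{CK2026} are no longer required; since they are of independent interest, we deduce them from the contraction in Appendix~\ref{app:dissipation}.

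\paragraph*{Notation}
Vectors carry the Euclidean norm and matrices the induced norm. The adjoint of $A$ is $A^*$. If $A$ is surjective, we put $A^\dagger=A^*(AA^*)^{-1}$; then $P=I-A^\dagger A$ is the orthogonal projector onto $\ker A$, and $PA^*=0$. Both $A^\dagger$ and $P$ depend continuously on $A$. Gradients of Lagrange functions are taken in the primal variable.

\section{Problem Statement}
Let $\bar x$ be a local solution of
\begin{align}
    \label{eq:problem}
    \min_{x\in\mathbb R^n}\varphi(x)\quad\text{subject to } g(x)=0,
\end{align}
where $\varphi:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are strictly Fr\'echet differentiable, and hence continuously differentiable, around $\bar x$.\footnote{If $g-\nabla g(x)$ has Lipschitz constant $\varepsilon$ near $x$, then $\|\nabla g(x')-\nabla g(x)\|\le\varepsilon$ for $x'$ near $x$; likewise for $\varphi$.}
Let $B_0,B_1,\ldots$ be symmetric matrices ($B_k=2H_k$ in the notation of \cite{CK2026}). At an iterate $x_k$, we write $A_k=\nabla g(x_k)$ and form the models
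\begin{align*}
    \varphi_k(x)&=\langle\nabla\varphi(x_k),x-x_k\rangle+\tfrac12\langle x-x_k,B_k(x-x_k)\rangle,\\
    g_k(x)&=g(x_k)+A_k(x-x_k).
\end{align*}
The Newton iteration is
\begin{align}
    \label{eq:iteration}
    x_{k+1}\in\operatorname*{arg\,min}\{\varphi_k(x)\mid g_k(x)=0\},\quad k\in\mathbb N.
\end{align}
The Lagrange functions of \eqref{eq:problem} and \eqref{eq:iteration} are $L(x,y)=\varphi(x)+\langle y,g(x)\rangle$ and $L_k(x,y)=\varphi_k(x)+\langle y,g_k(x)\rangle$. We adopt the hypotheses of \cite[Assumption~1]{CK2026}.

\begin{assumption}[Standing assumptions]
    \label{ass:standing}
    For some open neighbourhood $U$ of $\bar x$ and some constants $\mu>\gamma>0$, the following holds whenever $k\in\mathbb N$ and $x_k\in U$:
    \begin{itemize}
        \item[(a)] Regularity: $A_k$ is surjective.
        \item[(b)] Strong convexity: $\langle u,B_ku\rangle\ge\mu\|u\|^2$ for all $u\in\ker A_k$.
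        \item[(c)] Model error: if $y_k$ is a dual solution of \eqref{eq:iteration}, then $\nabla[L-L_k](\cdot,y_k)$ has Lipschitz constant $\gamma$ on $U$.
    \end{itemize}
\end{assumption}

In \cite{CK2026}, condition (b) is written as a gradient inequality for $\varphi_k$ between two points of $g_k^{-1}(0)$. The two forms agree because $\varphi_k$ is quadratic and the differences of such points make up $\ker A_k$.

By (a) and (b), step \eqref{eq:iteration} minimizes a strongly convex quadratic over a nonempty affine set. For $x_k\in U$ it therefore has exactly one primal-dual solution $(x_{k+1},y_k)$, characterized by
\begin{align}
    \label{eq:kkt}
    g_k(x_{k+1})=0,\qquad \nabla L_k(x_{k+1},y_k)=0.
\end{align}
Since $\bar A=\nabla g(\bar x)$ is surjective, there also is a multiplier $\bar y$ with $\nabla L(\bar x,\bar y)=0$.

The matrices $B_k$ are bounded. Indeed, $(\bar x,\bar y)$ solves \eqref{eq:kkt} if $x_k=\bar x$, so by (c) the map $x\mapsto\nabla L(x,\bar y)-B_kx$ has Lipschitz constant $\gamma$ on $U$ for every $k$. Subtracting two of these maps gives
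\begin{align}
    \label{eq:bounded}
    \|B_k\|\le\eta:=\|B_0\|+2\gamma.
\end{align}

\section{Contraction Inequality}
We now estimate a single step in terms of the errors $e_k=x_k-\bar x$. Let $P_k$ and $\bar P$ be the orthogonal projectors onto $\ker A_k$ and $\ker\bar A$, respectively.

\begin{proposition}[Contraction]
    \label{prop:contraction}
    For every $p>\gamma/\mu$, there exists a ball $V\subset U$ centred at $\bar x$ such that
    \begin{align*}
        \|e_{k+1}\|\le p\,\|e_k\|
    \end{align*}
    for all $k\in\mathbb N$ and $x_k\in V$.
\end{proposition}
\begin{proof}
    Take $\varepsilon\in(0,\mu/\eta)$. As $x_k\to\bar x$, we have $A_k\to\bar A$ and $g_k(\bar x)=g(x_k)-A_ke_k=o(\|e_k\|)$. Hence there is a ball $V\subset U$ centred at $\bar x$, independent of $k$, such that $x_k\in V$ implies
    \begin{align*}
        \|P_k-\bar P\|\le\varepsilon,\qquad \|A_k^\dagger g_k(\bar x)\|\le\varepsilon\|e_k\|.
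    \end{align*}

    Feasibility in \eqref{eq:kkt} reads $A_ke_{k+1}=-g_k(\bar x)$, so the tangent part $u=P_ke_{k+1}$ satisfies
    \begin{align}
        \label{eq:normal}
        \|u-e_{k+1}\|=\|A_k^\dagger g_k(\bar x)\|\le\varepsilon\|e_k\|.
    \end{align}
    Stationarity gives $\nabla L_k(\bar x,y_k)=-B_ke_{k+1}$ and $\nabla L(\bar x,y_k)=\bar A^*(y_k-\bar y)$. Since $\nabla[L-L_k](\cdot,y_k)$ vanishes at $x_k$, condition (c) yields
    \begin{align}
        \label{eq:tangent}
        \|B_ke_{k+1}+\bar A^*(y_k-\bar y)\|\le\gamma\|e_k\|,
        \qquad\text{and so}\qquad
        \|\bar PB_ke_{k+1}\|\le\gamma\|e_k\|.
    \end{align}
    Finally, (b) gives $\mu\|u\|^2\le\langle u,P_kB_ku\rangle$ and hence,
    \begin{align*}
        \mu\|u\|\le\|P_kB_ku\|
        &=\|\bar PB_ke_{k+1}+\bar PB_k(u-e_{k+1})+(P_k-\bar P)B_ku\|\\
        &\le\gamma\|e_k\|+\varepsilon\eta\|e_k\|+\varepsilon\eta\|u\|.
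    \end{align*}
    Solving for $\|u\|$ and adding \eqref{eq:normal}, we obtain
    \begin{align*}
        \|e_{k+1}\|\le\Big(\frac{\gamma+\varepsilon\eta}{\mu-\varepsilon\eta}+\varepsilon\Big)\|e_k\|,
    \end{align*}
    where the factor is at most $p$ if $\varepsilon$ was chosen small enough.
\end{proof}

\section{Stability \& Convergence Analysis}
A contraction towards $\bar x$ leaves balls around $\bar x$ invariant, so existence, stability, and convergence follow together. The result is \cite[Theorem~2]{CK2026}, with Q-linear in place of R-linear convergence.

\begin{theorem}[Asymptotic stability]
    \label{thm:stability}
    Let Assumption~\ref{ass:standing} hold and take $p\in(\gamma/\mu,1)$. Every neighbourhood $U_1$ of $\bar x$ contains a neighbourhood $U_0$ of $\bar x$ such that, for each $x_0\in U_0$, iteration \eqref{eq:iteration} defines exactly one sequence, and
    \begin{align*}
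        x_k\in U_1,\qquad \|x_{k+1}-\bar x\|\le p\,\|x_k-\bar x\|
    \end{align*}
    for all $k\in\mathbb N$. In particular, $\|x_k-\bar x\|\le p^k\|x_0-\bar x\|$.
\end{theorem}
\begin{proof}
    Let $U_0\subset U_1\cap V$ be a ball centred at $\bar x$, with $V$ from Proposition~\ref{prop:contraction}. If $x_k\in U_0$, then $x_{k+1}$ exists uniquely and satisfies $\|e_{k+1}\|\le p\|e_k\|$, so that $x_{k+1}\in U_0$. The claim follows by induction.
\end{proof}

\begin{remark}
    The threshold $\gamma/\mu$ cannot be lowered. Take $\varphi(x)=\frac{\mu-\gamma}{2}\|x\|^2$, a surjective linear map $g$ with $m<n$, and $B_k=\mu I$. Then Assumption~\ref{ass:standing} holds with $\bar x=0$, and $x_{k+1}=(\gamma/\mu)x_k$ for every feasible $x_k$.
\end{remark}

\begin{remark}
    \label{rem:adaptive}
    Assumption~\ref{ass:standing} has a second reading, in which the algorithm selects $B_k$ after seeing $x_k$ and ensures (b) and (c) for that iterate alone. A bound $\|B_k\|\le\eta$ is then part of the hypotheses; it appears in \cite{CK2026} as the uniform Lipschitz constant $\eta$ of $\nabla L_k$. Our proofs cover this reading unchanged, because Proposition~\ref{prop:contraction} invokes (b) and (c) only for the step actually taken. Appendix~\ref{app:example} shows that, in this reading, the theorem is false without the bound.
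\end{remark}

\section{Conclusion}
If the error of the quadratic models is less than their modulus of convexity, each Newton step near the solution reduces the primal error by a factor that is asymptotically at most the ratio of the two. Local exponential stability is an immediate consequence. The vector Lyapunov function for constraint violation and optimality can be recovered from the same inequality.

\appendices
\section{Contraction implies Dissipation}
\label{app:dissipation}
The value functions introduced in \cite{CK2026} are
\begin{align*}
    v_1(x)=\|g(x)\|^2,\qquad
    v_2(x)=\sup\{\varphi(x)-\varphi(\xi)\mid \xi\in W,\ g(\xi)=g(x)\},
\end{align*}
where $W$ is an open neighbourhood of $\bar x$; both are nonnegative on $W$. We study $v_2$ by comparing it with $\ell=L(\cdot,\bar y)-\varphi(\bar x)$. Shrink $U$ to a ball on which $\nabla g$ and $(\nabla g)^\dagger$ are bounded. Below, $c,C>0$ denote constants that may change from one occurrence to the next, and all estimates are uniform in $k$.

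Integrating (c) along the segment from $x_k\in U$ to $x_k+w\in U$ gives
\begin{align}
    \label{eq:taylor}
    \big|L(x_k+w,y_k)-L(x_k,y_k)-\langle\nabla L(x_k,y_k),w\rangle-\tfrac12\langle w,B_kw\rangle\big|\le\tfrac\gamma2\|w\|^2.
\end{align}
Moreover, with $Q=B_k-\mu I$, condition (b) and \eqref{eq:bounded} imply
\begin{align*}
    \langle w,Qw\rangle=\langle P_kw,QP_kw\rangle+\langle A_k^\dagger A_kw,Q(w+P_kw)\rangle\ge-C\|A_kw\|\,\|w\|.
\end{align*}
Since $\mu>\gamma$, Young's inequality turns this into a uniform version of Debreu's lemma \cite{Debreu1952},
\begin{align}
    \label{eq:debreu}
    \tfrac12\langle w,B_kw\rangle-\tfrac\gamma2\|w\|^2\ge c\|w\|^2-C\|A_kw\|^2,\quad w\in\mathbb R^n.
\end{align}

\begin{lemma}[Quadratic bounds]
    \label{lem:bounds}
    If $W$ is a sufficiently small open ball centred at $\bar x$, then
    \begin{align*}
        |v_2(x)-\ell(x)|\le Cv_1(x),\qquad
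        c\|x-\bar x\|^2\le v_1(x)+v_2(x)\le C\|x-\bar x\|^2
    \end{align*}
    for all $x$ near $\bar x$.
\end{lemma}
\begin{proof}
    Apply \eqref{eq:taylor} and \eqref{eq:debreu} with $x_k=\bar x$, $y_k=\bar y$, and $w=x-\bar x$. Since $\bar Aw=g(x)+o(\|w\|)$, we obtain the familiar growth of an augmented Lagrangian,
    \begin{align}
        \label{eq:growth}
        c\|x-\bar x\|^2-Cv_1(x)\le\ell(x)\le C\|x-\bar x\|^2,
    \end{align}
    for all $x$ in a small ball $W$. Now
    \begin{align*}
        \ell(x)-v_2(x)=\inf\{\ell(\xi)\mid\xi\in W,\ g(\xi)=g(x)\},
    \end{align*}
    and this infimum is at least $-Cv_1(x)$ by \eqref{eq:growth}. The map $z\mapsto g(\bar x+\bar A^\dagger z)$ has derivative $I$ at $0$. For $x$ near $\bar x$, the inverse function theorem thus provides $\xi\in W$ with $g(\xi)=g(x)$ and $\|\xi-\bar x\|\le C\|g(x)\|$. By \eqref{eq:growth}, the infimum is at most $Cv_1(x)$, which proves the first claim. The second follows from the first, \eqref{eq:growth}, $v_2\ge0$, and $v_1(x)\le C\|x-\bar x\|^2$.
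\end{proof}

\begin{proposition}[Dissipation inequalities]
    \label{prop:dissipation}
    Let $W$ be as in Lemma~\ref{lem:bounds}. There are $\vartheta_2,\psi_2>0$ such that, for every $\psi_1>0$,
    \begin{align*}
        v_1(x_{k+1})-v_1(x_k)&\le-\tfrac12v_1(x_k)+\psi_1v_2(x_k),\\
        v_2(x_{k+1})-v_2(x_k)&\le-\vartheta_2v_2(x_k)+\psi_2v_1(x_k)
    \end{align*}
    for all $k\in\mathbb N$ and all $x_k$ in a neighbourhood of $\bar x$ that depends on $\psi_1$.
\end{proposition}
\begin{proof}
    Fix $p\in(\gamma/\mu,1)$ and put $r=\|e_k\|$ and $d=x_{k+1}-x_k$. For small $r$, Proposition~\ref{prop:contraction} gives $(1-p)r\le\|d\|\le2r$. Hence $g(x_{k+1})=[g-g_k](x_{k+1})=o(r)$. By Lemma~\ref{lem:bounds}, $v_1(x_{k+1})=o(v_1(x_k)+v_2(x_k))$, and the first inequality follows.

    By \eqref{eq:kkt}, we have $\nabla L(x_k,y_k)=-B_kd$ and $A_kd=-g(x_k)$. Thus \eqref{eq:taylor} and \eqref{eq:debreu} with $w=d$ yield
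    \begin{align*}
        L(x_{k+1},y_k)-L(x_k,y_k)\le-\tfrac12\langle d,B_kd\rangle+\tfrac\gamma2\|d\|^2\le-cr^2+Cv_1(x_k).
    \end{align*}
    Since $\bar A^*$ is injective, \eqref{eq:tangent} gives $\|y_k-\bar y\|\le Cr$. Replacing $L(\cdot,y_k)$ by $\ell$ therefore changes the left-hand side by at most $Cr\|g(x_k)\|+o(r^2)$. By Lemma~\ref{lem:bounds}, replacing $\ell$ by $v_2$ changes it by at most $Cv_1(x_k)+o(r^2)$. Young's inequality now gives
    \begin{align*}
        v_2(x_{k+1})-v_2(x_k)\le-cr^2+Cv_1(x_k)
    \end{align*}
    for small $r$, with constants independent of $\psi_1$. The second inequality follows from $v_2(x_k)\le Cr^2$.
\end{proof}

Given $\varkappa>0$, any choice $\psi_1<\vartheta_2/\varkappa$ yields \cite[Proposition~3]{CK2026}. For $\varkappa=4\psi_2$ and $\psi_1=\vartheta_2/(2\varkappa)$, the function $S=\varkappa v_1+v_2$ has quadratic bounds by Lemma~\ref{lem:bounds} and satisfies
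\begin{align*}
    S(x_{k+1})-S(x_k)\le-\min\{\tfrac14,\tfrac{\vartheta_2}{2}\}\,S(x_k)
\end{align*}
near $\bar x$, which is \cite[Lemma~1]{CK2026}.

\section{Unbounded Matrices can Destroy Stability}
\label{app:example}
We give the example announced in Remark~\ref{rem:adaptive}. For $x=(r,s,t)\in\mathbb R^3$, let
\begin{align*}
    \varphi(x)=\tfrac12r^2-2rt,\qquad g(x)=\big(s(1+r),\ t+\tfrac12r^2\big).
\end{align*}
Feasible points near the origin have cost $\frac12r^2+r^3$, so $\bar x=0$ is a local solution, with $\bar y=0$. For $y=(a,b)$, the function $L(\cdot,y)$ is quadratic with Hessian
\begin{align*}
    M(y)=\begin{pmatrix}1+b&a&-2\\ a&0&0\\ -2&0&0\end{pmatrix}.
\end{align*}
Set $\mu=\frac12$ and $\gamma=\frac14$. Near the origin, the choice $B_k=M(0)$ satisfies (a) and (b) by continuity, and (c) because $y_k\to0$ as $x_k\to0$.

Keep this choice except at the points $x_k=(0,\sigma,0)$ with $0<\sigma\le1$, where we select $B_k=M(y)$ with $y=(-1/\sigma,-2)$. There, $\ker A_k$ is spanned by $u=(1,-\sigma,0)$ and $\langle u,B_ku\rangle=1\ge\mu\|u\|^2$, so (b) holds. The step $d=(-1,0,0)$ satisfies
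\begin{align*}
    g(x_k)+A_kd=0,\qquad \nabla\varphi(x_k)+B_kd+A_k^*y=0.
\end{align*}
Hence $y_k=y$, and (c) holds because $\nabla[L-L_k](\cdot,y)$ vanishes identically. Yet $x_{k+1}=(-1,\sigma,0)$, however small $\sigma$ is.

\end{document}
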